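# THE PRICE OF DELAYED OUTCOMES IN SELF-CONSISTENT CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When prediction sets influence treatment, their thresholds must be calibrated under the distribution they induce. If each set concerns the next outcome, this can be done one stage at a time. Many clinical outcomes, however, are realized only after $h\ge1$ further treatment decisions. We determine the worst-case cost of this delay for schedules that use one threshold per stage.

We assume a known Lipschitz treatment response, bounded one-step likelihood ratios and bounded score densities, where the bounds are sufficiently large constants. The calibrator may run any adaptive experiment on $N$ patients. For horizons $600\log N\le T\le\sqrt N$, the minimax coverage error, averaged over stages, is $\Theta(\min\{1,h/\log N\})$. Without delay it is $O(\sqrt{T\log N/N})$. A staged procedure attains these rates and, with high probability, undercovers at no stage.

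With a single step of delay, $2^{\Omega(T)}$ patients can be necessary just to make every stage's coverage lie strictly between zero and one. For $h\ge2$, calibrating all stages to inverse-polynomial accuracy is PPAD-complete, even in an explicitly given finite model whose cumulative likelihood ratios are at most two.

## 1 INTRODUCTION

A conformal prediction set contains the outcomes whose score is at most a threshold (Vovk et al., 2005). Calibration should bring its coverage close to a target $1-\alpha$ from both sides. Too little coverage misleads the user, while excess coverage is trivially obtained by reporting every outcome.

In sequential care, clinicians react to the sets they see. The stage-$t$ coverage $\mathrm{Cov}_t(\boldsymbol q)$ is then a function of the threshold schedule $\boldsymbol q=(q_0,\dots,q_{T-1})$, and a calibrated schedule solves

$$\mathrm{Cov}_t(\boldsymbol q)=1-\alpha,\qquad t=0,\dots,T-1.\tag{1}$$

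Anonymous (2027) introduced this setting and proposed *Self-Consistent Conformal Prediction* (SCCP), which selects the smallest adequately covering set at each stage in treatment order. The method relies on each set predicting the very next outcome. Later thresholds then cannot disturb earlier coverage.

Now suppose that doses are reviewed every four hours, but the model predicts blood pressure eight hours ahead. The next prediction set affects the next dose, and that dose affects whether the current set covers. The coverage at stage $t$ depends on $q_{t+1}$. A solution of Eq. 1 still exists under continuity, but treatment order no longer finds it.

Two questions follow. *(i) Can a short delay be repaired by collecting more data, including data from deployment? (ii) If not, how much accuracy must be given up to keep every stage valid?*

### 1.1 Contribution

We answer both questions in the worst case, over models with one-step overlap and regularity bounds that are large constants (Assumption 1).

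First, one step of delay raises the number of patients needed to calibrate all stages from nearly linear in $T$ to exponential in $T$. This holds under arbitrary adaptive experimentation, so repeated deployment and randomized trials do not remove it.

Second, for $600\log N\le T\le\sqrt N$, we find the minimax average error up to constants for every delay $h\ge1$. It is $\min\{1,h/\log N\}$. An optimal procedure makes a few stages deliberately conservative and calibrates the blocks between them jointly.

Third, bounded cumulative weights, as assumed by SCCP, remove the statistical obstacle but leave a computational one. For $h\ge2$, solving Eq. 1 to inverse-polynomial accuracy is PPAD-complete.

## 2 PRELIMINARIES

### 2.1 Recap: treatment feedback

A trajectory is $(S_0,A_0,Y_1,S_1,\dots,A_{T-1},Y_T,S_T)$, consisting of states, treatments and outcomes. The initial law and the kernels $K_t(y,s'\mid s,a)$ are unknown. The historical policy $\mu_t(a\mid s)$ is known. So is the response $\pi_{t,u}(a\mid s)$, the treatment law when threshold $u$ is used at stage $t$. Deploying $\boldsymbol q$ gives a trajectory law $P_{\boldsymbol q}$. Scores and thresholds are scaled to $[0,1]$.

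### 2.2 Delayed outcomes

Under *delay* $h\ge0$, the stage-$t$ score and coverage are

$$R_t=r_t\big(S_t,A_t,Y_{\min\{t+h+1,T\}}\big),\qquad \mathrm{Cov}_t(\boldsymbol q)=P_{\boldsymbol q}\{R_t\le q_t\},$$

where $r_t$ is known and outcomes may be vectors. Thus $\mathrm{Cov}_t$ depends only on $q_0,\dots,q_{t+h}$. SCCP treats $h=0$.

**Assumption 1** (Overlap and regularity)**.** *For all $t,s,u,u'$,*

$$\pi_{t,u}(\cdot\mid s)\le\Gamma\mu_t(\cdot\mid s),\qquad \mathrm{TV}\big(\pi_{t,u}(\cdot\mid s),\pi_{t,u'}(\cdot\mid s)\big)\le L|u-u'|.$$

*Under every schedule, each score has a density bounded by $L$.*

Changing first the trajectory law and then the cutoff gives

$$|\mathrm{Cov}_t(\boldsymbol q)-\mathrm{Cov}_t(\boldsymbol q')|\le2L\|\boldsymbol q-\boldsymbol q'\|_1.\tag{2}$$

Also, $\mathrm{Cov}_t=0$ at $q_t=0$ and $\mathrm{Cov}_t=1$ at $q_t=1$. The Poincaré–Miranda theorem states that a continuous map $F:[0,1]^n\to\mathbb R^n$ has a zero if each $F_t$ is nonpositive on the face $q_t=0$ and nonnegative on the face $q_t=1$. Hence Eq. 1 has a solution for every delay.

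**Calibration objective.** A *procedure* enrolls $N$ independent patients in sequence. It may choose each treatment by any randomized rule based on everything observed so far. It then outputs a schedule $\widehat{\boldsymbol q}\in[0,1]^T$. Historical logs and pilot deployments are special cases. The minimax error is

$$\mathfrak R_h(N,T)=\inf_{\text{procedures}}\ \sup_{\text{models}}\ \mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\big|\mathrm{Cov}_t(\widehat{\boldsymbol q})-(1-\alpha)\big|\Big],$$

where the supremum is over delay-$h$ models satisfying Assumption 1.

## 3 HOW EXISTING RESULTS HANDLE FEEDBACK AND DELAY

**(i) Adaptive conformal prediction.** Online methods control long-run error frequencies by continually changing the threshold (Gibbs & Candès, 2021). El Halabi & Brandt (2026) study this approach when labels arrive late. Our target is a fixed schedule, and our difficulty is that intervening decisions change the label.

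**(ii) Off-policy calibration.** Importance weighting transports coverage to a new policy (Zhang et al., 2023; Anonymous, 2027). Exponential lower bounds in the horizon are known for evaluation from logs (Jia et al., 2024). In our setting any given schedule is easy to evaluate by deploying it, and the cost lies in finding a calibrated one.

**(iii) Performative calibration.** Li et al. (2025) and Mahrous & Di Pietro (2026) obtain guarantees under bounds on the sensitivity of the feedback. Zheng & Jin (2026) treat a single decision. Angelopoulos (2026) and Aldirawi et al. (2026) give one-sided control of nonmonotone risks. Anagnostides et al. (2026) prove PPAD-completeness of general performative stability. These results do not address coupling that runs only a few stages backward in time.

**(iv) Fixed-point lower bounds.** Hiding a long path in a fixed-point problem is due to Hirsch et al. (1989), and Babichenko (2016) extended it to randomized algorithms. Rubinstein (2016) made the construction robust to errors in a constant fraction of coordinates. We borrow his use of coded vertices that are copied between two registers. Those constructions allow every equation to depend on every variable. Our first lower bound allows only one equation to look ahead. Our second allows $O(h)$ such equations while tolerating $\Omega(h)$ violations, and its hardness is exponential in the total number of variables.

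## 4 METHOD

### 4.1 Block calibration

Choose a block length $b>h$ and an accuracy $\varepsilon\le\alpha/3$. Divide the stages into consecutive blocks of length $b$, with the last block possibly shorter. In every block but the last, set the final $h$ thresholds to one. These *buffer* stages always cover, and they shield the block from later choices.

Process the blocks in order, as follows.

1. Enroll $\lfloor N/T\rfloor$ new patients. Use the thresholds already selected before the block, and use $\mu$ from then on.
2. For each candidate vector $\boldsymbol u$ for the block, with entries in the grid of mesh $1/\lceil2Lb/\varepsilon\rceil$, estimate each non-buffer coverage by the sample mean of
$$\mathbf 1\{R_t\le u_t\}\prod_{j\in\text{block}}\frac{\pi_{j,u_j}(A_j\mid S_j)}{\mu_j(A_j\mid S_j)}.$$
3. Select a candidate whose estimates are all within $2\varepsilon$ of $1-\alpha+3\varepsilon$. If there is none, select all ones.

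### 4.2 Coverage guarantee

**Proposition 1** (Finite-sample validity)**.** *Suppose Assumption 1 holds and*

$$\lfloor N/T\rfloor\ge\frac{\Gamma^{2b}}{2\varepsilon^2}\Big(b\log\frac{4Lb}{\varepsilon}+\log\frac{2T}{\delta}\Big).$$

*With probability at least $1-\delta$, every stage has coverage at least $1-\alpha$, and all but at most $hT/b$ stages have coverage at most $1-\alpha+6\varepsilon$.*

The proof is in Appendix A.1. For $h=0$ we may take $b=1$, so that $\widetilde O(T/\varepsilon^2)$ patients calibrate every stage. For $h\ge1$, the procedure needs exponentially many patients to make the buffers rare. The next section shows that every procedure faces this cost.

## 5 LIMITS OF CALIBRATION UNDER DELAY

### 5.1 Statistical limits

Call a stage *degenerate* if its coverage is exactly zero or exactly one.

**Theorem 1** (Lower bounds)**.** *Let $\Gamma,L\ge6000$, $h\ge1$ and $N\ge2$. There is an absolute constant $c>0$ such that the following hold for every procedure.*

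*(a) If $T\ge10$, there is a delay-$h$ model satisfying Assumption 1 in which*
$$\mathbb P\{\widehat{\boldsymbol q}\text{ has no degenerate stage}\}\le16N\,2^{-T/5}.$$

*(b) If $T\ge600\log N$, there is such a model in which the expected fraction of degenerate stages is at least $c\min\{1,h/\log N\}$.*

In these models the response is the same for all patients and stages: a larger threshold leads to a larger dose. The proof shows that delay $h$ can carry $h$ signals from the end of a block back to its beginning. Those signals force the calibrator to discover an exponentially long sequence of keys in order. Details are in Appendices A.2–A.6.

**Theorem 2** (The price of delay)**.** *Fix $\alpha\in(0,1/2]$ and $\Gamma,L\ge6000$. For all sufficiently large $N$, all $600\log N\le T\le\sqrt N$ and all $h\ge1$,*

$$c\,\alpha\min\Big\{1,\frac h{\log N}\Big\}\ \le\ \mathfrak R_h(N,T)\ \le\ \alpha\min\Big\{1,\frac{10h\log\Gamma}{\log N}\Big\}.$$

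*In the same range, $\mathfrak R_0(N,T)=O(\sqrt{T\log N/N})$.*

The upper bound is attained by a schedule that, with high probability, never undercovers. Insisting on validity therefore costs at most a constant factor in this rate.

### 5.2 Computational limits

Suppose the cumulative likelihood ratios are at most two. The proof of Proposition 1, with one block and with $\Gamma^b$ replaced by two, shows that polynomially many historical trajectories suffice for any delay. It remains to compute the schedule.

An *explicit model* has finitely many states, two treatments and rational transition tables. Its responses are continuous and piecewise linear in the threshold. The score $R_t$ is drawn given the state and treatment at stage $\min\{t+h,T-1\}$, from a continuous piecewise linear distribution function. All tables and breakpoints are part of the input.

**Theorem 3** (Computational hardness)**.** *Given an explicit model and $1/\varepsilon$ in unary, consider finding $\boldsymbol q$ with $\max_t|\mathrm{Cov}_t(\boldsymbol q)-0.9|\le\varepsilon$. For $h=0$ this takes polynomial time. For every $h\ge2$ it is PPAD-complete, even when all cumulative likelihood ratios are at most two.*

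The problem is thus polynomially equivalent to finding a Nash equilibrium of a two-player game. The proof is in Appendix A.7.

## 6 DISCUSSION & FUTURE WORK

Calibration in treatment order depends on each outcome being realized before the next set is acted upon. Once that fails, no general method matches its efficiency. Separating blocks by conservative stages gives the optimal worst-case rate in the range of Theorem 2.

The computational complexity of explicit models with $h=1$ remains open. It would also be useful to identify clinically checkable conditions that exclude our examples.

## APPENDIX

## A MATHEMATICAL PROOFS

### A.1 Proof of Proposition 1

Condition on the earlier blocks. Each non-buffer score is determined by the end of its block. Its coverage therefore does not depend on later blocks, and its estimate is an unbiased mean of independent variables in $[0,\Gamma^b]$.

A block has at most $(4Lb/\varepsilon)^b$ candidates. By Hoeffding's inequality and a union bound over candidates and stages, all estimates are within $\varepsilon$ of their means with probability at least $1-\delta$.

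By Poincaré–Miranda, some choice of the block's non-buffer thresholds makes all their coverages equal to $1-\alpha+3\varepsilon$. By Eq. 2, rounding it to the grid changes each coverage by at most $\varepsilon$. The rounded vector passes Step 3, and every vector that passes has true coverages in $[1-\alpha,1-\alpha+6\varepsilon]$. The buffers have coverage one and number at most $hT/b$. □

### A.2 From sign systems to treatment processes

For the lower bounds, number the stages $1,\dots,D$. Put $\omega=10^{-3}$ and $\operatorname{sgn}(0)=1$. Diameters are taken in the maximum norm.

A *sign system with $\kappa$ lanes*, where $\kappa$ divides $D$, consists of maps $f_1,\dots,f_D:[-1,1]^D\to\{\pm1\}$ such that:

- $f_j(x)=-x_j$ whenever $|x_j|=1$;
- for $j>\kappa$, the map $f_j$ depends only on $x_1,\dots,x_j$.

The first $\kappa$ maps are the *feedback signs* and may depend on all variables. A *lane* is a residue class of indices modulo $\kappa$. A sign is *mixed* on a set $Q$ if it takes both values there.

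Shift the signs cyclically within each lane:

$$g_j=-f_{j+\kappa}\quad(j\le D-\kappa),\qquad g_j=f_{j+\kappa-D}\quad(j>D-\kappa).$$

Each $g_j$ depends only on variables with index at most $j+\kappa$. Call $j$ *sound* for a nonempty set $Q$ if, for both $\sigma=\pm1$,

$$g_j\equiv\sigma\text{ on }Q\quad\Longrightarrow\quad x_j\equiv\sigma\text{ on }Q.$$

**Lemma 1.** *If every index in a lane is sound for $Q$, then every $f_j$ in that lane is mixed on $Q$.*

*Proof.* Otherwise some $g_j$ in the lane is a constant $\sigma$. Soundness gives $x_j\equiv\sigma$, so $f_j\equiv-\sigma$. If $j>\kappa$, this says $g_{j-\kappa}\equiv\sigma$. Repeating the step gives $f_i\equiv-\sigma$ for the first index $i$ of the lane.

The last shifted sign of the lane is $f_i$, so it is the constant $-\sigma$. The same argument started from there gives $f_i\equiv\sigma$, a contradiction. □

**The dose model.** Let the treatments be the $k+1$ equally spaced points of $[-1,1]$, with $k=2000$, and let $\mu$ be uniform. Given threshold $u$, clip $6u-3$ to $[-1,1]$ and round it without bias to the adjacent grid points. This defines $\pi_{j,u}$.

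The state lists the past treatments. Given the treatment vector $x$, draw the scores independently. The score $R_j$ is uniform on $[2/3,1]$ if $g_j(x)=1$, and uniform on $[0,1/3]$ otherwise. Reveal it as a coordinate of the appropriate delayed outcome.

This is a valid model for every delay $h\ge\kappa$. Assumption 1 holds with $\Gamma=k+1$ and $L=3k$. Let $Q(\boldsymbol q)$ be the support of the treatment vector under $\boldsymbol q$. It has diameter at most $\omega$ and does not depend on the signs.

*Every nondegenerate stage is sound for $Q(\boldsymbol q)$.* Indeed, if $g_j\equiv1$, positive coverage requires $q_j>2/3$, which gives $x_j\equiv1$. If $g_j\equiv-1$, coverage below one requires $q_j<1/3$, which gives $x_j\equiv-1$.

### A.3 One lane encodes a long coordinate

**Lemma 2.** *For each $m\ge1$ there are a function $\theta:[-1,1]^{2m+1}\to\mathbb R$ and non-feedback signs $f_2,\dots,f_{2m+1}$, each depending on at most three variables, with the following properties.*

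*(a) If $x_1=\sigma\in\{\pm1\}$, then $\sigma\theta\ge2^m$.*

*(b) If $Q$ has diameter at most $\omega$ and these signs are mixed on $Q$, then $\theta$ varies by at most $\omega$ on $Q$. A fixed polynomial-time algorithm computes $\theta$ to within $0.01$ at the rational points of every such $Q$.*

*Proof.* Put $\theta_0=2x_1$. For $j=1,\dots,m$, define

$$z_j=x_{2j}+\mathrm i\,x_{2j+1},\qquad \zeta_j=\tfrac12e^{4\pi\mathrm i\theta_{j-1}}.$$

Let $f_{2j}$ and $f_{2j+1}$ be the signs of the real and imaginary parts of $\zeta_j-z_j$. Let $\theta_j$ be the representative of $\arg(z_j)/2\pi$ modulo one in $(2\theta_{j-1}-\frac12,2\theta_{j-1}+\frac12]$, with $\arg0=0$. Set $\theta=\theta_m$.

Since $|\zeta_j|=1/2$, the boundary conditions hold. Since $\zeta_j$ depends only on $z_{j-1}$, or on $x_1$ when $j=1$, each sign uses at most three variables. The bound $|\theta-2^m\theta_0|\le2^{m-1}$ gives (a).

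For (b), suppose inductively that $\theta_{j-1}$ varies by at most $2\omega$ on $Q$. Then $\zeta_j$ varies by at most $4\pi\omega$. Both signs are mixed, so throughout $Q$,

$$|z_j-\zeta_j|\le\sqrt2(4\pi+1)\omega\le0.02.$$

It follows that $|z_j|\ge0.48$ and $|\theta_j-2\theta_{j-1}|\le0.01$. In particular, $\theta_j$ varies by less than $1/2$. The angle between any two values of $z_j$ is at most $\arcsin(\sqrt2\omega/0.48)\le2\pi\omega$. Hence $\theta_j$ varies by at most $\omega$.

To compute $\theta$, approximate each $\arg(z_j)/2\pi$ modulo one to within $\omega$. Then successively choose the representative nearest to twice the previous approximation. The displayed margins ensure that each choice is the correct one. □

### A.4 One step of delay

**Lemma 3.** *For every $n\ge1$ there is a random one-lane system with $D=5n+5$ such that, in its dose model, any procedure using $N$ patients avoids all degenerate stages with probability at most $(3N+1)2^{-n}$.*

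*Proof.* Let $M=2^n$, and assume $N<M$, since otherwise there is nothing to prove. Use Lemma 2 with $m=2n+2$, and call $p=\lfloor\theta\rfloor$ the *position*. Append variables $y_1,\dots,y_n$. Say that $y$ *spells* $c\in\{\pm1\}^n$ if $c_jy_j>1/4$ for all $j$.

Define three sign functions on $[-1,1]$. Let $\phi_0(y)=1$ exactly when $y<-1/2$ or $0\le y<1/2$. For $\sigma=\pm1$, let $\phi_\sigma(y)=1$ exactly when $y<\sigma/2$. Note that

$$\phi_0(y)=\phi_\sigma(y)\quad\text{whenever }\sigma y>0.\tag{3}$$

Each position has one of the following modes.

| Mode | Sign attached to $y_j$ | The feedback sign $f_1$ equals $1$ |
|---|---|---|
| Default | $\phi_0(y_j)$ | never |
| Hide$(c)$ | $\phi_0(y_j)$ | when $y$ spells $c$ |
| Show$(c)$ | $\phi_{c_j}(y_j)$ | when $y$ spells $c$ |
| Open$(c)$ | $\phi_{c_j}(y_j)$ | always |

Draw keys $c^0,\dots,c^M\in\{\pm1\}^n$ and locations $\ell_1,\dots,\ell_M\in\{1,\dots,M\}$, independently and uniformly.

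Positions $p<-1$ are Open$(c^0)$, position $-1$ is Show$(c^0)$, and positions $p\ge4M^2$ are Default. Divide the remaining positions into $M$ consecutive *slots*, each consisting of $M$ groups of four. In slot $i$, group $\ell_i$ has the modes

$$\text{Show}(c^{i-1}),\quad\text{Open}(c^{i-1}),\quad\text{Open}(c^i),\quad\text{Show}(c^i).$$

Earlier groups in the slot are Hide$(c^{i-1})$, and later groups are Hide$(c^i)$. Lemma 2(a) gives the boundary condition for $f_1$.

**A nondegenerate schedule reveals the last key.** Suppose no stage is degenerate. By Lemma 1, all signs are mixed on $Q=Q(\boldsymbol q)$. By Lemma 2, $Q$ meets at most two positions, and they are adjacent. We claim that some point of $Q$ spells $c^M$.

Suppose first that $Q$ meets a Default position. A point with $f_1=1$ must then have position $4M^2-1$. The mode there is Hide$(c^M)$ or Show$(c^M)$, and the claim follows.

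Suppose instead that $Q$ meets no Default position. Its modes are not all Open, because $f_1$ is mixed. So for a single key $c$, its modes lie either in $\{\text{Hide}(c),\text{Show}(c)\}$ or in $\{\text{Show}(c),\text{Open}(c)\}$.

In the first case some point spells $c$, so $c_jy_j>0$ throughout $Q$. By Eq. 3, the sign attached to $y_j$ equals $\phi_{c_j}(y_j)$ on $Q$. In the second case this holds by definition. Since these signs are mixed, $|y_j-c_j/2|\le\omega$ throughout $Q$. Every point then spells $c$, so $f_1\equiv1$. This contradiction proves the claim.

**The keys must be found in order.** Consider a modified experiment in which, for patient $\nu$, all slots after slot $\nu$ are Default. Couple it to the true experiment by using the same random numbers for the procedure and for placing each score within its interval.

In the modified experiment, the data before patient $\nu$ involve only keys and locations with index below $\nu$. That patient's position is fixed before any of the patient's scores involves a key or location. If the position lies in a slot $i>\nu$, none of those scores does. On this event, the whole treatment vector is independent of $\ell_i,c^{i-1},c^i$.

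At that vector, the true signs differ from the modified ones only if the group is $\ell_i$, or if $y$ spells $c^{i-1}$ or $c^i$. This has probability at most $3/M$. The two experiments therefore coincide except with probability at most $3N/M$.

The modified output is independent of $c^M$, and its set $Q$ spells at most one word. It spells $c^M$ with probability at most $1/M$. □

### A.5 Longer delays force many failures

Interleaving independent copies of Lemma 3 does not increase the fraction of degenerate stages. For that we need lanes that share a key and tolerate errors.

**Lemma 4.** *For $d\ge1$ and $m\ge4$ there is a random system with $4d$ lanes and $D=4d(2m+1)$ such that, in its dose model, any procedure using $N$ patients satisfies*

$$\mathbb P\{\text{at most }\omega d\text{ stages are degenerate}\}\le3(N+1)^2\,2^{-(m-3)d/2}.$$

*Proof.* Let $M=2^m$. Place the construction of Lemma 2 in every lane, and clip its value $\theta$ to $[0,M]$.

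Divide the lanes into four groups of size $d$. The first two groups give *registers* $u,v\in[0,M]^d$. The mean values of the other two groups, multiplied by $20/M$, give a *control point* $(\xi,\eta)\in[0,20]^2$. Each lap of the control point around a rectangle will advance the registers by one key.

**Keys.** Put $J=N+1$ and draw $c^0,\dots,c^J$ independently and uniformly from $(0,M)^d$. Use the metric

$$\rho(u,c)=\frac1d\sum_{a=1}^d\min\{1,|u_a-c_a|\}.$$

If $\rho(u,c)<1/2$, more than half of the coordinates differ by less than one. So for any fixed $u$,

$$\mathbb P\{\rho(u,c^l)<1/2\}\le2^d(2/M)^{d/2}=2^{-(m-3)d/2}=:\tau.\tag{4}$$

Say that $u$ is *near* $c$ if $\rho(u,c)<0.1$. Let $I(u)$ be the least $l\in\{0,\dots,J\}$ with $\rho(u,c^l)<0.2$, or zero if there is none.

**Feedback signs.** Each point receives a target for $(u,v)$ and is declared *on* or *off*. In the *entrance* $\xi<2$, the target is $(c^0,c^0)$, and the point is on exactly when $\eta<6$.

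Outside the entrance, the point has a phase. It is $8$ if $\eta\ge6$. Otherwise it is $\lfloor\xi\rfloor-6$, clipped to $\{0,\dots,8\}$. Write $i=I(u)$ and $j=I(v)$. In the targets below, interpret $c^{-1}$ as $c^0$ and $c^{J+1}$ as $c^J$.

| Phase | Target | On when, for some $l$, |
|---|---|---|
| 0 | $(c^i,c^i)$ | $u$ is near $c^l$ |
| 1 | $(c^i,c^{i+1})$ | $u$ is near $c^l$ |
| 2 | $(c^i,c^{i+1})$ | $l<J$, $u$ is near $c^l$, and $v$ is near $c^{l+1}$ |
| 3 | $(c^{j-1},c^j)$ | $l<J$, $u$ is near $c^l$, and $v$ is near $c^{l+1}$ |
| 4 | $(c^{j-1},c^j)$ | $l\ge1$ and $v$ is near $c^l$ |
| 5 | $(c^j,c^j)$ | $l\ge1$ and $v$ is near $c^l$ |
| 6 | $(c^j,c^j)$ | $l\ge1$ and both $u,v$ are near $c^l$ |
| 7 | $(c^i,c^i)$ | $l\ge1$ and both $u,v$ are near $c^l$ |
| 8 | $(c^i,c^i)$ | $l\ge1$ and $u$ is near $c^l$ |

The feedback sign of a register lane is the sign of its target coordinate minus its value. For the control lanes, let $\Omega=[4,18]\times[4,8]$ and define two signs:

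- $\sigma_\xi=1$ exactly when $\xi\le1$, or $(\xi,\eta)\in\Omega$, or both $(\xi,\eta)\in[1,4]\times[4,8]$ and $u$ is near $c^0$.
- $\sigma_\eta=1$ exactly when $\eta<1$, or the point is on and $\eta\le19$.

Each control lane uses the sign of its group, overridden by $1$ when its value is $0$ and by $-1$ when its value is $M$. All boundary conditions follow from Lemma 2(a).

**Consequences of few failures.** Assume that the keys are pairwise at distance at least $1/2$, and that at most $\omega d$ stages are degenerate. Call a lane *clean* if it has no degenerate stage.

By Lemmas 1 and 2, a clean lane has a mixed feedback sign, and its value varies by at most $\omega$ on $Q=Q(\boldsymbol q)$. Thus each register has $\rho$-diameter at most $2\omega$ on $Q$, and the control point has diameter at most $0.04$. We use three facts.

- **(F1)** If a register is near $c^l$ somewhere on $Q$, its index $I$ equals $l$ throughout $Q$. This follows from the diameter bound and the separation of the keys.
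- **(F2)** If a register's target is constant on $Q$, the register is near that target throughout $Q$. Indeed, each clean coordinate is within $\omega$ of its target.
- **(F3)** Both $\sigma_\xi$ and $\sigma_\eta$ are mixed. If $\sigma_\xi\equiv-1$, each clean lane of its group must have value zero somewhere on $Q$. Then $\xi\le0.04$, which forces $\sigma_\xi=1$. If $\sigma_\xi\equiv1$, the same reasoning gives $\xi>19$, which forces $\sigma_\xi=-1$. The argument for $\sigma_\eta$ is identical.

**The schedule reveals the last key.** Suppose, for a contradiction, that $u$ is nowhere near $c^J$ on $Q$.

We first show that *if $Q$ lies within two consecutive phases and one of its points is on, then all are on.* Apply (F1) at the point that is on. For each pair of phases, it fixes the following targets throughout $Q$.

| Phases | Targets that are constant on $Q$ |
|---|---|
| 0, 1 | $c^l$ for $u$ |
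| 1, 2 or 2, 3 | $(c^l,c^{l+1})$, with $l<J$ |
| 3, 4 | $(c^{l-1},c^l)$, with $l\ge1$ |
| 4, 5 | $c^l$ for $v$, with $l\ge1$ |
| 5, 6 or 6, 7 or 7, 8 | $(c^l,c^l)$, with $l\ge1$ |

In every row, (F2) gives the on-conditions of both phases throughout $Q$. We now distinguish two cases.

*Case 1: some point has $\xi<5$, and some point has $u$ near $c^0$.* Only the entrance and phases 0 and 8 occur. By (F1), the target of $u$ is $c^0$ in all three. By (F2), $u$ is near $c^0$ throughout $Q$. Hence $\sigma_\eta=1$ exactly when $\eta<6$. By (F3), $|\eta-6|\le0.04$ on $Q$. But then $\sigma_\xi\equiv1$, contradicting (F3).

*Case 2: either $\xi\ge5$ throughout $Q$, or $u$ is nowhere near $c^0$.* In the latter situation, (F2) shows that $Q$ is not contained in the entrance, so $\xi>1.9$ on $Q$. In both situations, $\sigma_\xi=1$ exactly when the control point is in $\Omega$.

By (F3), all control points lie within $0.04$ of one boundary point of $\Omega$. In particular, $Q$ avoids the entrance, and $\sigma_\eta=1$ exactly at the points that are on.

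If $Q$ lies on one side of $\eta=6$, it lies within two consecutive phases. If it straddles $\eta=6$, then $\xi$ is close to $18$ or to $4$. Near $18$ only phase 8 occurs. Near $4$ only phases 0 and 8 occur, and their rules coincide because $u$ is nowhere near $c^0$. In each situation, the italicized statement shows that $\sigma_\eta$ is constant, contradicting (F3).

So $u$ is near $c^J$ somewhere on $Q$. Therefore $\rho(u,c^J)<0.2$ everywhere on $Q$, including at its lexicographically first point.

**The keys must be found in order.** Modify the experiment for patient $\nu$ by treating all distances to $c^\nu,\dots,c^J$ as equal to one. That patient's scores then involve only $c^0,\dots,c^\nu$. Couple the two experiments as in Lemma 3.

Only the feedback signs involve keys, and they are revealed after all $D$ treatments. In the modified experiment, patient $\nu$'s treatment vector is thus independent of $c^\nu,\dots,c^J$. By Eq. 4, the true and modified signs differ at this vector with probability at most $2J\tau$.

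The modified output is independent of $c^J$. Its first point therefore has $\rho(u,c^J)<0.2$ with probability at most $\tau$. Adding the probability that the keys are not separated gives the bound

$$2NJ\tau+\tau+\binom{J+1}{2}\tau\le3J^2\tau.\qquad\square$$

### A.6 Proofs of Theorems 1 and 2

*Theorem 1(a).* Apply Lemma 3 with $n=\lfloor T/5\rfloor-1$, and give any remaining stages independent uniform scores. The bound $(3N+1)2^{-n}\le16N2^{-T/5}$ holds on average over the random model, and hence for some fixed model.

*Theorem 1(b).* Let $n=\lceil\log_2(8(N+1)^2)\rceil$, which is at most $11\log N$. For $h\le3$, use Lemma 3. For $h\ge4$, use Lemma 4 with

$$d=\min\{\lfloor h/4\rfloor,n\},\qquad m=3+\lceil2n/d\rceil.$$

In both cases there are at most $h$ lanes, $D\le52n\le T$, and the probability bound in the lemma is at most $1/2$. Since $d\ge\min\{h,n\}/8$ in the second case, the expected number of degenerate stages is at least $\omega\min\{h,n\}/16$ in both.

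Concatenate $\lfloor T/D\rfloor\ge T/(104n)$ independent copies, and give any remaining stages uniform scores. The lemma applies to each copy, because a procedure for one copy can simulate all the others. Summing over the copies, the expected fraction of degenerate stages is at least

$$\frac{\omega\min\{h,n\}}{1664\,n}\ge c\min\Big\{1,\frac h{\log N}\Big\}.$$

Some fixed model attains this average. □

*Theorem 2.* A degenerate stage has error at least $\alpha$, so Theorem 1(b) gives the lower bound.

The all-ones schedule has error $\alpha$. For the other upper bound, take $b=\lfloor\log N/(8\log\Gamma)\rfloor$ and $\varepsilon=\delta=N^{-1/10}$. Proposition 1 requires $O(N^{0.45}\log^2N)$ patients per block, which is at most $\lfloor N/T\rfloor$ for large $N$.

If $h<b$, the expected error is at most $\alpha h/b+7N^{-1/10}$. If $h\ge b$, the all-ones schedule satisfies the same bound. For large $N$, this bound is at most $10\alpha h\log\Gamma/\log N$ for every $h\ge1$.

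For $h=0$, take $b=1$, $\delta=1/N$, and $\varepsilon$ a sufficiently large constant multiple of $\sqrt{T\log N/N}$. □

### A.7 Proof of Theorem 3

**Upper bounds.** Forward recursion computes coverage in polynomial time. For $h=0$, bisection at each stage in order solves the problem.

For general $h$, let $L$ bound the score densities. Then $\mathrm{Cov}_t\le Lq_t$ and $1-\mathrm{Cov}_t\le L(1-q_t)$. Hence

$$\Phi_t(\boldsymbol q)=q_t+\big(0.9-\mathrm{Cov}_t(\boldsymbol q)\big)/L$$

maps the cube to itself. We need a point with $\|\Phi(\boldsymbol q)-\boldsymbol q\|_\infty\le\varepsilon/L$. This task is in PPAD for polynomial-time computable self-maps of a cube whose Lipschitz constants have polynomial bit length (Etessami & Yannakakis, 2010).

**The hard problem.** The following problem is PPAD-complete (Chen & Deng, 2009). A Boolean circuit colors $\{0,\dots,M\}^2$ with colors $0,1,2$, where $M$ is given in binary. The left side has color 1, the rest of the bottom side has color 2, and the rest of the boundary has color 0. The task is to find a unit square containing all three colors.

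For $\theta\in\mathbb R^2$, let $\bar\theta$ be its projection onto $[0,M]^2$. For $i=1,2$, put $G_i(\theta)=1$ if color $i$ occurs within maximum-norm distance $2/3$ of $\bar\theta$. Also put $G_2=1$ when $\bar\theta_2=0$. In all other cases put $G_i=-1$. Then $G_i=1$ for $\theta_i\le0$ and $G_i=-1$ for $\theta_i\ge M$.

Suppose both $G_1$ and $G_2$ are mixed within distance $0.1$ of a point $\theta^*$. The distance from $\bar\theta^*$ to color 1 lies in $(1/2,1)$. In particular $\bar\theta^*_1>1/2$, so the extra clause for $G_2$ has no effect in this neighborhood. The distance to color 2 therefore also lies in $(1/2,1)$.

The grid point nearest to $\bar\theta^*$ thus has color 0. All grid points at distance less than one from $\bar\theta^*$ lie in one unit square, and that square is a solution.

**A sparse two-lane system.** We use the repeated-reading technique of Daskalakis et al. (2009), with sorting as in Deligkas et al. (2022).

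Take two interleaved lanes from Lemma 2, with the least $m$ such that $2^m\ge M+1$. They have $D_0=2(2m+1)$ variables and encode $\theta\in\mathbb R^2$. Put $H=2D_0+1$. Define $Q(\boldsymbol q)$ as in Appendix A.2, but with $k=8000H$.

Make $H$ readings of these $D_0$ variables. Reading $e$ rounds each grid index down to an integer congruent to $e$ modulo $H$, or to zero if there is none. For each reading, a Boolean circuit approximates $\theta$ by the algorithm of Lemma 2 and evaluates $G_1,G_2$. For each $i$, a sorting network of AND and OR gates takes the majority of the $H$ values of $G_i$.

Append a variable $x_j$ for every input bit and gate, in circuit order. Give it the sign $f_j=\operatorname{sgn}(\psi_j/2-x_j)$, where $\psi_j=\pm1$ is the bit to be computed. An input bit is read from one original variable, and a gate reads the signs of at most two earlier gate variables. Pad the total number $D$ of variables to be even with a constant gate.

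For $i=1,2$, set $f_i=-x_i$ if $|x_i|=1$. Otherwise let $f_i$ be the sign of the $i$th majority variable. Every sign now depends on at most three variables.

Suppose all signs are mixed on $Q=Q(\boldsymbol q)$. Whenever $\psi_j$ is constant on $Q$, the variable $x_j$ has sign $\psi_j$ throughout $Q$. Two adjacent grid indices are rounded differently by at most one reading. So at least $D_0+1$ readings, a majority, are constant on $Q$, and their circuits are evaluated correctly.

These readings, together with the first $D_0$ coordinates of $Q$, form a set of diameter at most $\omega$. By Lemma 2, their approximations all lie within $0.1$ of $\theta^*$, the value of $\theta$ at any fixed point of $Q$.

Suppose the constant readings all give $G_i=\sigma$. The majority is then $\sigma$ even if every other reading is assigned $-\sigma$. By induction through the monotone network, each gate with value $\sigma$ under this assignment has sign $\sigma$ throughout $Q$. In particular, the majority variable does.

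Since $f_i$ is mixed, some point of $Q$ must have $x_i=\sigma$. Lemma 2(a) gives $\sigma\theta_i\ge M+1$ there, so the constant readings give $G_i=-\sigma$. This is a contradiction.

Both $G_i$ are therefore mixed near $\theta^*$. A three-colored square is found by inspecting a constant number of squares around an approximation of $\bar\theta^*$.

**An explicit model with bounded weights.** Each shifted sign $g_j$ depends on at most three variables, all with index at most $j+2$. Add unused variables in this range so that there are exactly three.

A patient has a uniformly random type $(j,\boldsymbol z)$, where $j\le D$ and $\boldsymbol z$ assigns grid values to the three variables of $g_j$. Treatments are $\pm1$, and $\mu$ is uniform. At each of the three corresponding stages $l$, the response has mean $\lambda_l(z_l)/4$, where $\lambda_l$ is the rounding law of Appendix A.2 at threshold $q_l$. At all other stages the response is $\mu$. Cumulative likelihood ratios are at most $(5/4)^3<2$.

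The state stores the type and the running product $Z$ of these three treatments. Each score is either *low*, meaning uniform on $[0,1/3]$, or uniform on $[2/3,1]$. For a patient of type $(j,\boldsymbol z)$, the score $R_j$ is low with probability $0.9-0.1\,g_j(\boldsymbol z)Z$. Every other score is low with probability $0.9$. Hence

$$P_{\boldsymbol q}\{R_j\text{ is low}\}=0.9-\beta\,\bar g_j,\qquad\beta=\frac{1}{640\,D(k+1)^3},$$

where $\bar g_j$ is the mean of $g_j$ under $\bigotimes_l\lambda_l$, a law with support $Q(\boldsymbol q)$.

Take $\varepsilon=\beta/2$. Both $1/\varepsilon$ and the size of the model are polynomial in the input size. Let $\boldsymbol q$ have error at most $\varepsilon$ at every stage. If $g_j\equiv1$ on $Q(\boldsymbol q)$, then $q_j>2/3$. If $g_j\equiv-1$, then $q_j<1/3$. Every index is thus sound. By Lemma 1 all signs are mixed, so $\boldsymbol q$ yields a three-colored square. □

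## B LIMITATIONS

The lower bounds are worst-case statements and do not show that clinical systems are typically hard. Theorem 1 uses a large constant number of dose levels. We have not determined the rate for binary treatments or for $\Gamma$ close to one.

The results concern one schedule shared by all patients. Randomized thresholds require a different efficiency criterion, since choosing threshold one with probability $1-\alpha$ and zero otherwise already gives exact marginal coverage.

Block calibration requires staged deployment and searches a grid that is exponential in the block length. Its optimality is statistical.
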